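# A Short Proof of Screening Consistency for Forward Additive Regression Under a Sparse Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

*Abstract:* Forward additive regression (FAR) screens predictors in ultrahigh-dimensional additive models by adding one spline block at a time. The main theorem of Zhong, Duan, and Zhu (2020) states that FAR finds all $p_0$ relevant predictors within $p_0K_0$ steps, with probability tending to one, once $K_0$ exceeds a threshold involving three positive constants. We define these constants through a population sparse eigenvalue condition, and show by an example that the conclusion is false without some joint condition on the predictors. Under this condition and the original assumptions, we prove the theorem from a pigeonhole argument and a single concentration bound. The truncated response is treated as one more column of the design, so no separate analysis of the noise is needed. The proof shows that $K_0$ steps already suffice, and it also gives the screening property of the extended BIC.

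*Key words and phrases:* Additive models, forward regression, screening consistency, sparse eigenvalues, uniform law of large numbers.

## 1. Introduction

When predictors far outnumber observations, a screening step often precedes model fitting. Marginal methods, such as those of Fan and Lv (2008) for linear models and Fan, Feng, and Song (2011) for additive models, examine each predictor alone. They can therefore overlook a predictor that matters only jointly with others. Forward regression avoids this problem, and Wang (2009) proved its screening consistency for linear models. Cheng et al. (2015) sharpened his bound on the number of steps. Cheng, Honda, and Zhang (2016) treated varying-coefficient models, and Li, Jia, and Song (2026) treated partially linear models with measurement error. For additive models, Zhong, Duan, and Zhu (2020), hereafter ZDZ, introduced forward additive regression (FAR).

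The standard proof, as in Wang (2009) and Cheng et al. (2015), works with the sample. It expresses the decrease in the residual sum of squares (RSS) through a projection update, and splits it into signal and noise. Sample eigenvalues bound the signal, and a maximal inequality bounds the projected noise. A random design requires a second probabilistic argument for the eigenvalues. Splines add an approximation error that must be carried through the calculation.

In this note, we observe that the argument needed for the eigenvalues can do all of the probabilistic work. Applied to the design with a truncated response appended, it shows that the RSS of every small model is close to its population value. This has three consequences. First, there is no projected noise to bound, because in the population the error is orthogonal to every function of the predictors. Second, the spline error is removed by one triangle inequality. Third, the decrease at each step follows from a pigeonhole argument, with no matrix inversion or projection update. The resulting bound is $K_0$ steps in place of $p_0K_0$.

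The ingredients have precedents. Summing the decreases in RSS is the strategy of Wang (2009). Expanding a squared residual along the true components is standard for greedy algorithms; see Barron et al. (2008) and, for related eigenvalue bounds, Das and Kempe (2011). Ing and Lai (2011), Zheng, Hong, and Li (2020), and Honda and Lin (2023) compare forward procedures with population quantities. Wahl (2014) does so for exhaustive search in additive models, treating the design, noise, and approximation error separately. The comparison of empirical and population norms is also classical in least squares (Cohen, Davenport, and Leviatan, 2013). Our contribution is to reduce the FAR theorem to one such comparison.

One point about the statement needs care. ZDZ leave the constants $c_1,c_2,c_3$ in their threshold to be defined in an online supplement, which was not available to us. We take them to be the usual eigenvalue and coefficient constants of a spline design, as in Huang, Horowitz, and Wei (2010). The existence of a positive lower eigenvalue constant $c_1$ does not follow from the five assumptions that ZDZ list, so we state it as condition (A6). Under those five assumptions alone, no method can guarantee the conclusion.

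Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 gives the counterexample, and Section 5 concludes. The complete proofs follow as Supplementary Material.

## 2. FAR

### 2.1 Model Setup

We observe $n$ independent copies $(\mathbf x_i,Y_i)$ of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, $p\gg n$, and

$$
Y=\sum_{j\in\mathcal T}f_j(X_j)+\varepsilon,\qquad E f_j(X_j)=0,\qquad E\varepsilon^2=\sigma^2 .
$$

Here $\mathcal T$ indexes the nonzero components and $p_0=|\mathcal T|\ge1$. Both $\sigma^2$ and $\mathrm{var}(Y)$ are finite constants. For functions $u,v$ of $(\mathbf x,Y)$, write

$$
\langle u,v\rangle=E(uv),\qquad \|u\|^2=Eu^2,\qquad \|u\|_n^2=n^{-1}\sum_{i=1}^n u(\mathbf x_i,Y_i)^2 .
$$

The Euclidean norm of a vector is $|\cdot|$.

Let $\mathbf B=(B_1,\ldots,B_{m_n})^{\mathrm T}$ be the normalized B-splines of fixed degree $l\ge1$ on the range $[a,b]$ of the predictors, with knot spacings $O(1/m_n)$. They are nonnegative and sum to one. Following ZDZ, we let $m_n\to\infty$ with $m_n=O(n^{1/(2d+1)})$, where $d$ is given in (A1) below. Put

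$$
\boldsymbol\phi_j=\sqrt{m_n}\,\{\mathbf B(X_j)-E\mathbf B(X_j)\},\qquad\text{so that}\qquad |\boldsymbol\phi_j|\le2\sqrt{m_n}. \tag{1}
$$

The coordinates of $\boldsymbol\phi_j$ sum to zero, so we lose nothing by taking coefficients in $\Gamma=\{\boldsymbol\gamma\in\mathbb R^{m_n}:\sum_k\gamma_k=0\}$. The additive splines for a model $\mathcal M\subseteq\{1,\ldots,p\}$ form the space

$$
V_{\mathcal M}=\Big\{\mu+\sum_{j\in\mathcal M}\boldsymbol\gamma_j^{\mathrm T}\boldsymbol\phi_j:\ \mu\in\mathbb R,\ \boldsymbol\gamma_j\in\Gamma\Big\}.
$$

This space contains the constants, so it does not depend on the centering in (1).

### 2.2 FAR Algorithm

Define

$$
\widehat R(\mathcal M)=\min_{h\in V_{\mathcal M}}\|Y-h\|_n^2 .
$$

Thus $n\widehat R(\mathcal M)$ is the RSS from regressing the centered response on the centered spline bases of $\mathcal M$.

**Algorithm 1 (ZDZ).** Start from $\mathcal S^{(0)}=\emptyset$. For $\ell=1,\ldots,[n/m_n]$, form $\mathcal S^{(\ell)}$ by adding to $\mathcal S^{(\ell-1)}$ an index $j\notin\mathcal S^{(\ell-1)}$ that minimizes $\widehat R(\mathcal S^{(\ell-1)}\cup\{j\})$. Ties may be broken arbitrarily.

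## 3. Theoretical Properties

Conditions (A1)–(A5) are those of ZDZ.

(A1) Each $f_j$ satisfies $|f_j^{(r)}(s)-f_j^{(r)}(t)|\le K|s-t|^\alpha$ on $[a,b]$, where $r$ is a nonnegative integer, $0<\alpha\le1$, and $d=r+\alpha>1$.

(A2) Each $X_j$ takes values in $[a,b]$, where its density lies between constants $K_1>0$ and $K_2<\infty$.

(A3) The size $p_0$ is fixed, and $\int_a^b f_j^2\ge c_f^2>0$ for all $j\in\mathcal T$.

(A4) $E(\varepsilon\mid\mathbf x)=0$, and for each $K_3>0$, $E\{\exp(K_3|\varepsilon|)\mid\mathbf x\}$ is bounded by a constant.

(A5) $\log p=O(n^{c_p})$ for some $0<c_p<2d/(2d+1)$.

We use (A1) and (A5) only through two consequences. First, since $d>1$ and $c_p+1/(2d+1)<1$,

$$
m_n(m_n+\log p)=o(n). \tag{2}
$$

Second, there are splines $g_j=\boldsymbol\beta_j^{\mathrm T}\boldsymbol\phi_j$, with $\boldsymbol\beta_j\in\Gamma$, such that

$$
\|f_j(X_j)-g_j\|\to0,\qquad j\in\mathcal T. \tag{3}
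$$

Indeed, if $t_k$ lies in the support of $B_k$, then $\sum_kf_j(t_k)B_k\to f_j$ uniformly by continuity, and centering does not increase the error in $\|\cdot\|$. If the $f_j$ vary with $n$, then (3) holds for $l\ge r$ by the classical uniform approximation bound $O(m_n^{-d})$ over the class in (A1) (de Boor, 2001, Chapter XII).

We now specify the constants. Let $K_0$ be a fixed positive integer.

(A6) There are constants $c_1,c_2,c_3>0$ such that, for all large $n$, all $\boldsymbol\gamma_j\in\Gamma$, and all $\mathcal M$ with $|\mathcal M|\le K_0+p_0-1$,

$$
\Big\|\sum_{j\in\mathcal M}\boldsymbol\gamma_j^{\mathrm T}\boldsymbol\phi_j\Big\|^2\ge c_1\sum_{j\in\mathcal M}|\boldsymbol\gamma_j|^2,
\qquad
\|\boldsymbol\gamma_j^{\mathrm T}\boldsymbol\phi_j\|^2\le c_2|\boldsymbol\gamma_j|^2\quad(1\le j\le p),
$$

and $\min_{j\in\mathcal T}|\boldsymbol\beta_j|^2\ge c_3c_f^2$.

Only the first inequality is a restriction. By Jensen's inequality, $\|\boldsymbol\gamma^{\mathrm T}\boldsymbol\phi_j\|^2\le m_n\sum_k\gamma_k^2\,EB_k(X_j)$, so (A2) provides $c_2$. Moreover, $c_2|\boldsymbol\beta_j|^2\ge\|g_j\|^2\ge K_1c_f^2-o(1)$, so any $c_3<K_1/c_2$ is admissible.

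The first inequality says that the sparse eigenvalues of the B-spline covariance matrix, with each block restricted to $\Gamma$, are at least $c_1/m_n$. It is the spline analog of the conditions in Wang (2009) and Cheng et al. (2015). It concerns only models of size at most $p_0K_0$, since $K_0+p_0-1\le p_0K_0$.

**Theorem 1.** (Screening Consistency Property) *If (A1)–(A6) hold and $K_0>c_2\mathrm{var}(Y)/(c_1^2c_3c_f^2)$, then*

$$
P(\mathcal T\subseteq\mathcal S^{(K_0)})\to1 .
$$

*In particular, $P(\mathcal T\subseteq\mathcal S^{(p_0K_0)})\to1$.*

To choose one model from the path, ZDZ use the extended BIC of Chen and Chen (2008),

$$
\mathrm{BIC}(\mathcal M)=\log\frac{n\widehat R(\mathcal M)}{n-|\mathcal M|}+\frac{m_n|\mathcal M|}{n}\{\log n+2\log(pm_n)\}.
$$

Let $\widehat{\mathcal S}$ minimize it over $\mathcal S^{(1)},\ldots,\mathcal S^{([n/m_n])}$.

**Theorem 2.** (BIC) *Under the conditions of Theorem 1, $P(\mathcal T\subseteq\widehat{\mathcal S})\to1$.*

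**Remark 1.** The theorems also apply if $c_1$ and $c_2$ are instead bounds on the *sample* eigenvalues that hold with probability tending to one. To see this, take any deterministic sequence $h=\sum_{j\in\mathcal M}\boldsymbol\gamma_j^{\mathrm T}\boldsymbol\phi_j$ with $|\mathcal M|$ bounded and $\sum_j|\boldsymbol\gamma_j|^2=1$. By (1) and (A2), $Eh^4=O(m_n)=o(n)$, so Chebyshev's inequality shows that the sample variance of $h$ is $\|h\|^2+o_p(1)$. Choosing the extremal $h$ gives (A6) with constants arbitrarily close to $c_1$ and $c_2$. The strict inequality for $K_0$ absorbs the difference.

**Remark 2.** If the $f_j$ and the error distribution do not vary with $n$, the same proofs work with (A1) weakened to continuity and (A4) weakened to $E(\varepsilon\mid\mathbf x)=0$ and $\sigma^2<\infty$. The growth conditions may be replaced by $m_n\to\infty$ and (2).

## 4. A Counterexample

Conditions (A1)–(A5) constrain only the marginal distributions of the predictors. The following example shows that this is not enough.

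**Example 1.** Let $p=n^2$, let $U,W_1,\ldots,W_p$ be independent Uniform$(0,1)$ variables, and let $X_k$ be the fractional part of $U+W_k/n$. Each $X_k$ is uniform. Let $P_j$ be the law of the sample when

$$
Y=\cos(2\pi X_j)+\varepsilon,
$$

with $\varepsilon\sim N(0,1)$ independent of $\mathbf x$. Conditions (A1)–(A5) hold with $\mathcal T=\{j\}$, and these models differ only by a relabeling of the predictors.

Since $|\cos(2\pi X_j)-\cos(2\pi X_1)|\le2\pi/n$, the Kullback–Leibler divergence of $P_j$ from $P_1$ is at most $2\pi^2/n$. By Pinsker's inequality, their total variation distance tends to zero. Hence, for fixed $k$ and any rule $\mathcal S$ that retains at most $k$ predictors,

$$
\sum_{j=1}^{k+1}P_j(j\in\mathcal S)=\sum_{j=1}^{k+1}P_1(j\in\mathcal S)+o(1)\le k+o(1).
$$

The probabilities on the left cannot all tend to one.

## 5. Conclusion

Under (A1)–(A6), the screening consistency of FAR rests on two facts. While a relevant predictor is missing, some available step lowers the population risk by a fixed amount. In addition, the sample and population risks agree asymptotically, uniformly over models of bounded size. Some joint condition on the predictors is unavoidable, although we do not claim that (A6) is the weakest possible.

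## Supplementary Material

Throughout, (A1)–(A6) hold and $n$ is large. Put

$$
g=\sum_{j\in\mathcal T}g_j,\qquad
R(\mathcal M)=\min_{h\in V_{\mathcal M}}\|g+\varepsilon-h\|^2=\sigma^2+\min_{h\in V_{\mathcal M}}\|g-h\|^2,\qquad
\delta=\frac{c_1^2c_3c_f^2}{c_2}.
$$

The two expressions for $R(\mathcal M)$ agree because $E(\varepsilon\mid\mathbf x)=0$. The letter $C$ denotes constants that do not depend on $n$, $\mathcal M$, or the number $\eta$ below. We use two textbook facts.

- *Bernstein's inequality* (Boucheron, Lugosi, and Massart, 2013, Chapter 2). If $Z_1,\ldots,Z_n$ are i.i.d. with values in $[0,L]$ and variance at most $v$, then $P(|\bar Z-EZ_1|>\eta)\le2\exp\{-n\eta^2/(2v+2L\eta/3)\}$.
- *Nets* (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of a $D$-dimensional Euclidean space has a subset $\mathcal N$ of at most $9^D$ points such that every quadratic form $Q$ satisfies $\sup_{|\theta|=1}|Q(\theta)|\le2\max_{\theta\in\mathcal N}|Q(\theta)|$.

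### S1. Two Lemmas

**Lemma 1.** *If $|\mathcal M|<K_0$ and $\mathcal T\not\subseteq\mathcal M$, then $R(\mathcal M\cup\{j\})\le R(\mathcal M)-\delta$ for some $j\in\mathcal T\setminus\mathcal M$.*

*Proof.* Let $u$ be $g$ minus its orthogonal projection on $V_{\mathcal M}$. Then $u\in V_{\mathcal M\cup\mathcal T}$ has mean zero, and its coefficient on each block $j\in\mathcal T\setminus\mathcal M$ is still $\boldsymbol\beta_j$. By $u\perp V_{\mathcal M}$ and (A6),

$$
\sum_{j\in\mathcal T\setminus\mathcal M}\langle u,g_j\rangle=\|u\|^2\ge\sum_{j\in\mathcal T\setminus\mathcal M}c_1|\boldsymbol\beta_j|^2 .
$$

Hence $\langle u,g_j\rangle\ge c_1|\boldsymbol\beta_j|^2$ for some $j\in\mathcal T\setminus\mathcal M$. Subtracting the best multiple of this $g_j$ from $u$ gives

$$
R(\mathcal M)-R(\mathcal M\cup\{j\})\ge\frac{\langle u,g_j\rangle^2}{\|g_j\|^2}\ge\frac{c_1^2|\boldsymbol\beta_j|^2}{c_2}\ge\delta. \qquad\square
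$$

**Lemma 2.** *$\Delta_n=\max_{|\mathcal M|\le K_0}|\widehat R(\mathcal M)-R(\mathcal M)|\to0$ in probability.*

*Proof.* Let $Y^*=g+\varepsilon I(\varepsilon^2\le m_n)$. By (3), $\|g\|\le C$, so (A6) gives $|\boldsymbol\beta_j|\le C$. Together with (1), this shows that

$$
\|Y^*\|\le C,\qquad |Y^*|\le C\sqrt{m_n}.
$$

By (3) and (A4), both $\|g+\varepsilon-Y^*\|$ and $\|Y-Y^*\|$ tend to zero. Markov's inequality then gives $\|Y-Y^*\|_n=o_p(1)$. In either norm, the squared distances of $u$ and $v$ from a subspace differ by at most $\|u-v\|(\|u\|+\|v\|)$. It therefore suffices to prove the lemma with $Y^*$ in place of $Y$ in $\widehat R$, and in place of $g+\varepsilon$ in $R$.

Fix $\eta\in(0,1)$. For $|\mathcal M|\le K_0$ and $\theta=(t,\mu,(\boldsymbol\gamma_j)_{j\in\mathcal M})\in\mathbb R^2\times\Gamma^{|\mathcal M|}$, put

$$
h=\mu+\sum_{j\in\mathcal M}\boldsymbol\gamma_j^{\mathrm T}\boldsymbol\phi_j,\qquad w=tY^*-h,\qquad Q_{\mathcal M}(\theta)=\|w\|_n^2-\|w\|^2 .
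$$

If $|\theta|=1$, then (1) and (A6) give $w^2\le Cm_n$ and $Ew^2\le C$, and hence $\mathrm{var}(w^2)\le Cm_n$. Apply Bernstein's inequality to $w^2$ at each point of a net, for each $\mathcal M$. By the union bound, $|Q_{\mathcal M}(\theta)|\le2\eta|\theta|^2$ for all $\mathcal M$ and $\theta$, except on an event of probability at most

$$
2(p+1)^{K_0}\,9^{K_0m_n+2}\exp\{-n\eta^2/(Cm_n)\}.
$$

This tends to zero by (2).

Now take $t=1$. By (A6), $\|h\|^2\ge\mu^2+c_1\sum_j|\boldsymbol\gamma_j|^2$, and so $|\theta|^2\le C(1+\|h\|^2)\le C(1+\|Y^*-h\|^2)$. Outside the exceptional event, every $h\in V_{\mathcal M}$ thus satisfies

$$
(1-C\eta)(1+\|Y^*-h\|^2)\le1+\|Y^*-h\|_n^2\le(1+C\eta)(1+\|Y^*-h\|^2).
$$

For $\eta<1/C$, minimize each term over $h$. The two minimal risks then differ by at most $C\eta(1+\|Y^*\|^2)$, uniformly in $\mathcal M$. Since $\eta$ is arbitrarily small, the lemma follows. $\square$

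### S2. Proof of Theorem 1

Write $\widehat R_\ell=\widehat R(\mathcal S^{(\ell)})$. The index chosen by FAR lowers $\widehat R$ at least as much as the index in Lemma 1 does. Therefore

$$
\widehat R_\ell-\widehat R_{\ell+1}\ge\delta-2\Delta_n\qquad\text{whenever }\ell<K_0\text{ and }\mathcal T\not\subseteq\mathcal S^{(\ell)}. \tag{4}
$$

If $\mathcal T\not\subseteq\mathcal S^{(K_0)}$, then (4) applies to every $\ell<K_0$, and summing gives

$$
K_0(\delta-2\Delta_n)\le\widehat R_0\le R(\emptyset)+\Delta_n .
$$

By (3), $R(\emptyset)=\sigma^2+\|g\|^2\to\mathrm{var}(Y)<K_0\delta$. By Lemma 2, the displayed inequality therefore has probability tending to zero. $\square$

### S3. Proof of Theorem 2

With probability tending to one, $\mathcal T\subseteq\mathcal S^{(K_0)}$, $\Delta_n\le\delta/4$, and $\widehat R_0\le\mathrm{var}(Y)+1$. On this event, any $\ell$ with $\mathcal T\not\subseteq\mathcal S^{(\ell)}$ is less than $K_0$. By (2), (4), and the inequality $\log(x/y)\ge(x-y)/x$,

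$$
\mathrm{BIC}(\mathcal S^{(\ell)})-\mathrm{BIC}(\mathcal S^{(\ell+1)})
=\log\frac{\widehat R_\ell}{\widehat R_{\ell+1}}-o(1)
\ge\frac{\delta/2}{\mathrm{var}(Y)+1}-o(1)>0,
$$

where the $o(1)$ term is deterministic and uniform in $\ell<K_0$. No such $\mathcal S^{(\ell)}$ can minimize the BIC. $\square$
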